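# Optimal copy complexity of quantum singular value thresholding

Claude

*Autonomous unpublished manuscript*

We determine how many copies of an amplitude-encoded matrix are needed for quantum singular value thresholding (QSVT), a subroutine proposed for support matrix machines. Let $\tau$ be the threshold, and suppose that thresholding leaves Frobenius norm at least $s$. Preparing $m$ outputs with total infidelity $\delta$ takes $\Theta[m/(s^2\tau^4\delta)]$ copies. Preparing one output to trace distance $\varepsilon$ takes $\Theta[s^{-2}\varepsilon^{-2}(\tau^{-4}L^{-2}+\tau^{-2}L^{-1})]$ copies, where $L=\ln(1/\varepsilon)$. Both bounds are independent of the size of the matrix and tight up to absolute constants.

## I. INTRODUCTION

Many quantum machine learning algorithms receive their data as copies of a quantum state. Density matrix exponentiation turns such copies into a time evolution [1], and its copy complexity is known [2]. Combined with singular value transformation [3], it gives a general way to run query algorithms on copies [4,5]. An algorithm assembled from these optimal parts need not be optimal itself.

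Here we consider quantum singular value thresholding, which Duan, Yuan, Liu, and Li introduced [6,7] for training support matrix machines [8]. It converts the state of a matrix $\mathbf A$ into the state of its soft thresholding $\mathcal D_\tau(\mathbf A)$ [9]. The subroutine has an unusual feature: the state being transformed is also the program that drives the transformation. Every output consumes many copies of the input, and we ask how many are really necessary.

The analysis in Ref. [6] gives $O(\kappa^3\varepsilon^{-3})$ state preparations, where $1/\kappa$ is the smallest eigenvalue resolved, so that $\kappa$ plays the role of $\tau^{-2}$. Later work simulates $Q$ calls to a preparation circuit with $O(Q^2/\varepsilon)$ copies [5]. With a polynomial of degree $O(\tau^{-2}\varepsilon^{-1})$, this gives $O(\tau^{-4}\varepsilon^{-3})$ copies for one output when $s$ is constant. We know of no earlier lower bound for the task.

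This paper makes two contributions. First, we find the optimal cost in infidelity, jointly in all four parameters. It is attained by an efficient circuit in which one pool of copies serves every trial. Second, we find the optimal cost in trace distance. It is smaller than $\varepsilon^{-2}$ by either one or two powers of $\ln(1/\varepsilon)$, with a crossover at $\ln(1/\varepsilon)\approx\tau^{-2}$.

The closest earlier results concern purity amplification, which extracts a single eigenvector under a gap assumption [10,11]. Thresholding has no gap and must keep many singular vectors in superposition. Asymptotic conversion rates within a fixed group orbit were found in Ref. [12]. Recent work on spectrum estimation [13–15] and dimension reduction [16] treats unitarily invariant outputs, which do not retain the singular vectors.

We borrow several tools. Our first algorithm uses Jucys–Murphy elements [17] and Pickl's method of counting excited particles [18]. The second uses unbiased estimators of smooth approximations, an idea from classical statistics [19,20] whose quantum form, with sums of cycles, appears in Refs. [13,15]. Our lower bounds are relatives of the asymmetry bounds in Refs. [12,21] and of Bhattacharyya's inequalities [22].

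Section II reviews the problem. Section III presents the theorems, algorithms, and lower bounds, and Sec. IV concludes. The longer proofs are in the appendices.

## II. REVIEW OF QSVT

### A. Notations

For $\mathbf A\in\mathbb C^{p\times q}$, let $|\psi_{\mathbf A}\rangle=\sum_{ij}a_{ij}|i\rangle|j\rangle$. We call the two factors the row register and the column register. The input has $\|\mathbf A\|_F=1$. In proofs we use its singular bases, so that
$$|\psi\rangle=|\psi_{\mathbf A}\rangle=\sum_i\sigma_i|ii\rangle,\qquad \rho=\mathbf A\mathbf A^\dagger=\mathrm{diag}(x_i),\qquad x_i=\sigma_i^2 .$$
The operator $T_{ab}$ swaps the row registers of copies $a$ and $b$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We write $f[z_0,\dots,z_k]$ for a divided difference. The Hermite–Genocchi formula [23] states that
$$f[z_0,\dots,z_k]=\frac1{k!}\,\mathbb E\,f^{(k)}\Big(\frac{\sum_ae_az_a}{\sum_ae_a}\Big),\tag{1}$$
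where $e_0,\dots,e_k$ are independent standard exponential variables. If $f$ is a polynomial and the entries of $E$ commute, expanding monomials gives
$$f(\rho+E)=\sum_{k\ge0}\sum_{i_0,\dots,i_k}f[x_{i_0},\dots,x_{i_k}]\,E_{i_0i_1}\cdots E_{i_{k-1}i_k}|i_0\rangle\langle i_k|.\tag{2}$$

### B. Quantum singular value thresholding

The map $\mathcal D_\tau$ replaces each $\sigma_i$ by $(\sigma_i-\tau)_+$. Equivalently, $\mathcal D_\tau(\mathbf A)=g(\rho)\mathbf A$, where $g(x)=1-\tau/\sqrt x$ for $x>\tau^2$ and $g(x)=0$ for all other real $x$. The target state is
$$|\phi\rangle=\alpha^{-1}g(\rho)|\psi\rangle,\qquad \alpha=\|\mathcal D_\tau(\mathbf A)\|_F .$$
With $\theta=\arcsin g$, the circuit of Ref. [6] approximates
$$|\chi\rangle=\cos\theta(\rho)|\psi\rangle|0\rangle+\sin\theta(\rho)|\psi\rangle|1\rangle\tag{3}$$
and measures the last qubit. The outcome 1 has probability $\alpha^2$ and leaves $|\phi\rangle$.

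Call $\mathbf A$ *admissible* if $\|\mathbf A\|_F=1$ and $\alpha\ge s$. An algorithm is any channel $\Lambda$ acting on $|\psi\rangle^{\otimes n}$, and we denote its output by $\omega$. Let $n_F$ be the least $n$ such that, for every $p,q$, some algorithm achieves $\langle\phi|^{\otimes m}\omega|\phi\rangle^{\otimes m}\ge1-\delta$ on all admissible inputs. Define $n_T$ in the same way, with one output and the requirement $\frac12\|\omega-|\phi\rangle\langle\phi|\|_1\le\varepsilon$.

## III. OPTIMAL QSVT

### A. Copy complexity

Throughout, $0<\tau\le1/4$ and $0<s\le1/2$.

**Theorem 1.** For all $m\ge1$ and $0<\delta\le1/100$,
$$n_F=\Theta\Big(\frac{m}{s^2\tau^4\delta}\Big).$$
The upper bound is attained with $\mathrm{poly}(n_F,\log pq)$ gates.

**Theorem 2.** There is an absolute constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $L=\ln(1/\varepsilon)$,
$$n_T=\Theta\Big[\frac1{s^2\varepsilon^2}\Big(\frac1{\tau^4L^2}+\frac1{\tau^2L}\Big)\Big].$$

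Both lower bounds already hold for complex matrices with $p=q=O(\tau^{-2})$. Reference [6] works with real matrices. Appendix G shows that both theorems remain true if $n_F$ and $n_T$ are defined with real inputs only.

### B. Algorithms

#### 1. Shared-pool algorithm

We replace $\rho$ in Eq. (3) by an average of swaps with the other copies. Those copies are then used again.

*Input.* A pool of $n+t$ copies of $|\psi\rangle$, and a function $\theta:\mathbb R\to\mathbb R$.

*Output.* An approximation to $|\chi\rangle^{\otimes t}$.

*Algorithm.* Repeat the following steps $t$ times.

(1) Label the copies now in the pool $0,1,\dots,k$, and let $X=\frac1k\sum_{l=1}^kT_{0l}$.

(2) Append a qubit $|0\rangle$ and apply $e^{-i\theta(X)\otimes\sigma_y}$, where $\sigma_y$ is the Pauli matrix.

(3) Remove copy 0 and the qubit, and output them.

**Lemma 1.** If $\theta$ is $\ell$-Lipschitz with $\ell\ge1$, the output has infidelity at most $45t\ell^2/n$ with $|\chi\rangle^{\otimes t}$.

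The proof is in Appendix A.

*Analysis.* For $x>\tau^2$ we have $1-g^2\ge\tau/\sqrt x$, so $\theta'\le\tau^{1/2}x^{-5/4}/2$. We may therefore take $\ell=\tau^{-2}$.

Set $t=\lceil16m/s^2\rceil$. Run independent stages $j=0,\dots,\lceil\log_2(1/\delta)\rceil$, where stage $j$ has a pool large enough for infidelity $\delta_j=2^j\delta/400\le1/200$. In each stage, measure the $t$ qubits. If at least $m$ of them equal 1, return the first $m$ corresponding copies and stop. If every stage fails, return any state.

On $|\chi\rangle^{\otimes t}$, Chebyshev's inequality bounds the probability of fewer than $m$ successes by $1/8$. A stage therefore fails with probability at most $1/8+\sqrt{\delta_j}\le1/4$. The projector for stopping with an output orthogonal to $|\phi\rangle^{\otimes m}$ annihilates $|\chi\rangle^{\otimes t}$, so that event has probability at most $\delta_j$. The final infidelity is at most $\sum_j4^{-j}\delta_j+\delta^2/4<\delta/2$. The stages use $\sum_jO(t\ell^2/\delta_j)=O[m/(s^2\tau^4\delta)]$ copies.

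The operator $kX$ is a Jucys–Murphy element, so its eigenvalues are integers in $[-k,k]$ [17]. Step (2) can thus be performed by exact phase estimation, a controlled rotation, and uncomputation. The required evolution under a sum of $k$ swaps can be simulated to inverse-polynomial error with polynomially many gates [3]. This proves the upper bound in Theorem 1.

#### 2. Debiased algorithm

Random errors in an amplitude contribute to trace distance quadratically, whereas a systematic error contributes linearly. It therefore pays to reduce the bias at the kink of $g$, even if the variance grows by a factor $1/\varepsilon$.

For a large absolute constant $C_0$, put
$$K=\frac1{\tau^2s\varepsilon},\qquad N=\frac{C_0}{s^2\varepsilon^2}\Big(\frac1{\tau^4L^2}+\frac1{\tau^2L}\Big).\tag{4}$$
Let $\eta$ be the probability density proportional to $\prod_{j\ge1}[\sin(x/j^2)/(x/j^2)]^2$. Define $\eta_K(x)=K\eta(Kx)$ and $f=g*\eta_K$.

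*Input.* At most $2N$ copies of $|\psi\rangle$.

*Output.* An approximation to $|\phi\rangle$.

*Algorithm.*

(1) Draw $n$ from the Poisson distribution with mean $N$. Declare failure if $n=0$ or $n>2N$. Otherwise take copies $1,\dots,n$.

(2) Define the Hermitian operators
$$G_l=\sum_{k=0}^{n-1}\frac{f^{(k)}(0)}{k!\,N^k}\sum_{l_1,\dots,l_k}T_{ll_1}\cdots T_{ll_k},\qquad Y=\frac1N\sum_{l=1}^nG_l^2,\tag{5}$$
where $l_1,\dots,l_k$ are distinct and different from $l$.

(3) On the symmetric subspace, perform a measurement whose successful outcome has Kraus operator
$$M=\sqrt{n/N}\;G_1\,\big[\max(\sqrt Y,s/2)\big]^{-1}.$$

(4) On success return copy 1. On failure return any state.

The operator $Y$ commutes with all permutations of row registers, and hence with each $G_l$. The compression of $M^\dagger M$ to the symmetric subspace is $Y/\max(Y,s^2/4)\le1$. Thus step (3) is a valid measurement.

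*Analysis.* Let $\pi_n$ be the Poisson probabilities. Set $|\Psi\rangle=\bigoplus_n\sqrt{\pi_n}|\psi\rangle^{\otimes n}$ and $|\Psi_i\rangle=|ii\rangle|\Psi\rangle$, where the first factor is copy 1.

**Lemma 2.** Uniformly in $\mathbf A$ and $i$,
$$|\langle\Psi_i|G_1|\Psi_i\rangle-g(x_i)|\le Cs\varepsilon,\qquad \|(G_1-g(x_i))\Psi_i\|^2\le Cs^2\varepsilon .$$

Appendix B proves the lemma. Appendix C deduces that the output has trace distance $O(\varepsilon)$ from $|\phi\rangle$. Rescaling $\varepsilon$ gives the upper bound in Theorem 2.

### C. Lower bounds

Thresholding commutes with unitary changes of the row and column bases. Averaging an algorithm over these unitaries preserves either error guarantee, so we may assume that $\Lambda$ is covariant.

All our hard inputs contain a *reference block* of $r$ singular values equal to $a$, where
$$r=\lfloor1/(16\tau^2)\rfloor\ge1/(32\tau^2),\qquad a=\tau+s/\sqrt r\le4\tau .\tag{6}$$
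This block ensures $\alpha\ge s$, and its weight is $ra^2\le9/16$. We write $I$ for its index set and put $|\phi_0\rangle=r^{-1/2}\sum_{i\in I}|ii\rangle$. After adding further specified singular values, we complete the matrix to unit norm with $O(\tau^{-2})$ singular values in $(0,\tau]$.

For Theorem 1 it suffices to add $r$ singular values equal to $\tau$ (Appendix D). Theorem 2 rests on the following limit on how sharply any algorithm can respond to the singular values.

**Lemma 3.** Let $\Lambda$ be a covariant channel from $n$ copies to one, and let $\mathbf A$ be square and invertible. Then $\omega|\psi\rangle=h(\rho)|\psi\rangle$ for a polynomial $h$, which may depend on the spectrum. For every $k\ge1$,
$$\sum_{i_0,\dots,i_k}x_{i_0}\cdots x_{i_k}\,\big|h[x_{i_0},\dots,x_{i_k}]\big|^2\le n^k,\tag{7}$$
where the sum is over tuples with pairwise distinct $x_{i_0},\dots,x_{i_k}$.

The proof is in Appendix E. Appendix F applies the lemma with $k$ of order $L$. Lemma 3 concerns a single spectrum. Consequently, when $\tau^2\lceil L\rceil\le1/100$, the lower bound in Theorem 2 holds even for algorithms that are told all the singular values. The same is always true of Theorem 1.

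## IV. CONCLUSIONS

We have determined the number of copies needed for QSVT in infidelity and in trace distance. Sharing one pool among all trials is optimal in infidelity, and it works for any Lipschitz rotation angle. In trace distance, removing bias saves exactly a factor of order $L\min(L,\tau^{-2})$ compared with demanding infidelity $\varepsilon^2$.

We have not bounded the gate count of the debiased algorithm or treated several outputs in trace distance. Our lower bounds concern copies, and do not apply as stated to algorithms that also query matrix entries or invert the preparation circuit.

## APPENDIX A: PROOF OF LEMMA 1

We may assume $t\ell^2\le n$, since otherwise the claim is trivial. Let $v$ be the global pure state at the start of a round. It is symmetric in the copies still in the pool, because each earlier $X$ commutes with their permutations. Note that $k\ge n$.

Let $P_l$ project copy $l$ onto $|\psi\rangle$, and put $Q_l=1-P_l$. The number $\nu=\|Q_lv\|^2$ is the same for all copies in the pool. Let $u=e^{\pm i\theta}$.

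*Rows and columns.* Write $X^{\rm r}=X$, and let $X^{\rm c}$ be the same operator on the column registers. On a symmetric vector, a row swap acts like the corresponding column swap. Hence $X^{\rm r}v=X^{\rm c}v$. The two operators commute, so
$$u(X^{\rm r})v=u(X^{\rm c})v.\tag{A1}$$

*Influence of one copy.* Put $J=kX$, $J'=J-T_{01}$, and $\tilde J=T_{01}J'T_{01}$. The operator $\tilde J$ involves only copies $1,\dots,k$, so it commutes with $J$. We have
$$J^{b+1}-J'^{\,b+1}=J(J^b-J'^{\,b})+\tilde J^{\,b}T_{01}.$$
By induction, $F(J)-F(J')=F[J,\tilde J]\,T_{01}$ for every polynomial $F$. Choose $F$ to agree with $u(\cdot/k)$ on the spectra of $J$ and $J'$, with zero derivative there. It follows that
$$u(X)=u(J'/k)+\Delta,\qquad\|\Delta\|\le\ell/n.\tag{A2}$$
The first term does not act on copy 1. The same decomposition holds on the columns.

*Damage to the pool.* Once the qubit is traced out, the round applies $u^{\rm r}=u(X^{\rm r})$ or its adjoint $\bar u^{\rm r}$ with equal probability. By Eq. (A1), the new value $\nu'$ satisfies
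$$2(\nu'-\nu)=\langle v|\bar u^{\rm c}Q_1u^{\rm r}+u^{\rm r}Q_1\bar u^{\rm c}-2Q_1|v\rangle=\langle v|[\bar u^{\rm c},[Q_1,u^{\rm r}]]|v\rangle .$$
Row operators commute with column operators. By Eq. (A2), the double commutator therefore equals $[(\Delta^{\rm c})^\dagger,[Q_1,\Delta^{\rm r}]]$, whose norm is at most $4\ell^2/n^2$. In every round we thus have $\nu\le2t\ell^2/n^2\le2/n$.

*Error of one output.* Let $\rho_0$ be $\rho$ acting on the row register of copy 0. Since $P_lT_{0l}P_l=\rho_0P_l$,
$$T_{0l}-\rho_0=(T_{0l}-\rho_0)Q_l+B_l,\qquad B_l=Q_lT_{0l}P_l .$$
For $l\ne l'$, we have $|\langle B_lv,B_{l'}v\rangle|=|\langle B_lQ_{l'}v,B_{l'}Q_lv\rangle|\le\nu$. Consequently
$$\|(X^{\rm r}-\rho_0)v\|\le2\sqrt\nu+\sqrt{\nu+1/n}\le(3\sqrt2+1)/\sqrt n .$$
The operators $X^{\rm c}$ and $\rho_0$ commute, so Eq. (A1) gives
$$\|(u(X^{\rm r})-u(\rho_0))v\|=\|(u(X^{\rm c})-u(\rho_0))v\|\le\ell\|(X^{\rm r}-\rho_0)v\|.$$
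A rotation by $\theta(\rho_0)$ would give an output with amplitude $\sqrt\nu$ outside $|\chi\rangle$. The actual output therefore has infidelity at most $(4\sqrt2+1)^2\ell^2/n<45\ell^2/n$. Later rounds do not act on it. A union bound over the $t$ commuting error projectors proves the lemma. ∎

## APPENDIX B: PROOF OF LEMMA 2

*Derivatives of $f$.* The inequality $|\sin z/z|\le e^{|\mathrm{Im}z|}\min(1,1/|z|)$ gives $|\eta(z)|\le Ce^{4|\mathrm{Im}z|-\sqrt{|z|}}$. Cauchy's estimate with radius $k$ then yields $|\eta^{(k)}(x)|\le C^{k+1}e^{-\sqrt{|x|}}$. The Lipschitz constant of $g$ is at most $\tau^{-2}=s\varepsilon K$. Hence, on the real line,
$$|f-g|\le Cs\varepsilon,\qquad|f^{(k)}|\le s\varepsilon(CK)^k\quad(k\ge1).\tag{B1}$$

Away from the kink there is a better bound. Integration by parts gives
$$f^{(k)}(x)=\int_{\tau^2}^\infty g^{(k)}(y)\eta_K(x-y)\,dy+\sum_{j=1}^{k-1}g^{(j)}(\tau^2{+})\,\eta_K^{(k-1-j)}(x-\tau^2).$$
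On $(\tau^2,\infty)$ we have $|g^{(j)}|\le j!\tau^{-2j}\le s\varepsilon K^j(j\varepsilon)^{j-1}$. For $x\ge2\tau^2$, the last factor in the sum has modulus at most $(CK)^{k-j}e^{-1/\sqrt\varepsilon}$. If $k\le\varepsilon^{-1/4}$ and $\varepsilon_0$ is small, then $e^{-1/\sqrt\varepsilon}\le\varepsilon^k$. Therefore
$$|f^{(k)}(x)|\le s\varepsilon(CK)^k\varepsilon^{(k-1)/2}\qquad(x\ge2\tau^2,\ 1\le k\le\varepsilon^{-1/4}).\tag{B2}$$

*Expansion in walks.* The vector $|\Psi\rangle$ is a bosonic coherent state. Its annihilation operators satisfy $\hat a_{ij}|\Psi\rangle=\sqrt N\sigma_i\delta_{ij}|\Psi\rangle$, so it is the vacuum of $\hat c_{ij}=\hat a_{ij}-\sqrt N\sigma_i\delta_{ij}$.

As a matrix on the row register of copy 1, the operator $\sum_{l>1}T_{1l}$ has $(i,i')$ entry $\sum_j\hat a^\dagger_{i'j}\hat a_{ij}$. The inner sum in Eq. (5) is its normally ordered $k$th power. It follows that
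$$G_1|\Psi_i\rangle=f(\rho+E)|\Psi_i\rangle,\qquad E_{jj'}=N^{-1/2}\sigma_j\hat c^\dagger_{j'j}.$$
By Eq. (2), the right side is a sum over walks $i=i_0,i_1,\dots,i_k$, with terms
$$N^{-k/2}f[x_{i_0},\dots,x_{i_k}]\;|i_k\,i\rangle\otimes\prod_{b=1}^k\sigma_{i_b}\hat c^\dagger_{i_{b-1}i_b}|\Psi\rangle .$$
Only $k=0$ contributes to the mean. Thus $\langle\Psi_i|G_1|\Psi_i\rangle=f(x_i)$, and Eq. (B1) gives the first claim.

Two terms are orthogonal unless their walks have the same multiset of directed edges, in which case their coefficients agree. Fix one walk. By Wick's rule, the total inner product of its creation monomial with those of all walks is the number of orderings of its labeled edges that form a walk from $i$ to $i_k$.

Such an ordering can be recovered backward from $i_k$ once we know the order of the incoming edges at each vertex. There are therefore at most $\prod_jd_j!$ orderings, where $d_j$ counts the occurrences of $j$ in $i_1,\dots,i_k$. There are $k!/\prod_jd_j!$ walks with given counts. Hence
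$$V:=\|(G_1-f(x_i))\Psi_i\|^2\le\sum_{k\ge1}\frac{k!}{N^k}\sum_{j_1\le\dots\le j_k}x_{j_1}\cdots x_{j_k}\,f[x_i,x_{j_1},\dots,x_{j_k}]^2.\tag{B3}$$
These calculations apply first to the Taylor polynomials of $f$. Their $k$th derivatives are at most $e^{CK}(CK)^k$ on $[0,1]$, so Eq. (1) and dominated convergence justify the passage to $f$.

*Summation.* Let $\bar x$ be the random average in Eq. (1), with nodes $z_0,\dots,z_k\ge0$. Markov's inequality gives
$$\Pr[\bar x\le2\tau^2]\le\mathbb E\exp\Big[\sum_be_b\frac{2\tau^2-z_b}{4\tau^2}\Big]=\prod_{b=0}^k\frac2{1+z_b/(2\tau^2)}.$$
On this event, the weights in Eq. (B3) can thus be replaced by $\tilde x_j=x_j/[1+x_j/(2\tau^2)]$, at the price of a factor $2^{k+1}$.

Put $\lambda=\frac14\min(L,\tau^{-2})$. Since $\lambda\tilde x_j\le1/2$ and $\sum_j\tilde x_j\le1$,
$$\sum_{j_1\le\dots\le j_k}\tilde x_{j_1}\cdots\tilde x_{j_k}\le\lambda^{-k}\prod_j(1-\lambda\tilde x_j)^{-1}\le\lambda^{-k}e^{2\lambda}.$$
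The corresponding sum with $x_j$ in place of $\tilde x_j$ is at most 1.

Choose $C_0$ in Eq. (4) so that $B:=(CK)^2/N\le\lambda L/4$. Apply Eq. (1) and Jensen's inequality to Eq. (B3), using Eq. (B2) where it is valid and Eq. (B1) elsewhere. We obtain
$$\frac V{s^2\varepsilon^2}\le2e^{2\lambda+2B/\lambda}+Be^{\varepsilon B}+\sum_{k>\varepsilon^{-1/4}}\frac{B^k}{k!}\le\frac2\varepsilon+O(L^2).$$
Together with $|f-g|\le Cs\varepsilon$, this proves the second claim. ∎

## APPENDIX C: ERROR OF THE DEBIASED ALGORITHM

Equation (4) implies $1/N\le s^2\tau^2\varepsilon$. The event $n>2N$ has probability at most $1/N$, so we may analyze the algorithm without that cutoff.

Write $\mathbb E[O]=\sum_n\pi_n\langle\psi^{\otimes n}|O|\psi^{\otimes n}\rangle$ and $|\Psi_*\rangle=|\psi\rangle|\Psi\rangle$. Since $n\pi_n/N=\pi_{n-1}$,
$$\mathbb E[(n/N)O]=\langle\Psi_*|O|\Psi_*\rangle.\tag{C1}$$

*The normalization.* Let $g_l$ multiply by $g(x_i)$ when the column label of copy $l$ is $i$, and put $Y_0=N^{-1}\sum_lg_l^2$. The operators $Y$ and $Y_0$ commute with each other and with all $G_l$ and $g_l$. Apply the reverse triangle inequality to $(G_lv)_l$ and $(g_lv)_l$, for $v$ in each joint eigenspace. With Lemma 2, this gives
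$$\mathbb E(\sqrt Y-\sqrt{Y_0})^2\le\mathbb E\frac1N\sum_l(G_l-g_l)^2=\|(G_1-g_1)\Psi_*\|^2\le Cs^2\varepsilon .$$
The numbers $n_i$ of copies with column label $i$ are independent Poisson variables with means $Nx_i$. Thus $Y_0$ has mean $\alpha^2$ and variance at most $\alpha^2/N$, and $\mathbb E(\sqrt{Y_0}-\alpha)^2\le1/N$. Consequently
$$\mathbb E(\sqrt Y-\alpha)^2\le Cs^2\varepsilon.\tag{C2}$$
The failure probability is at most $\Pr[\sqrt Y<s/2]\le C\varepsilon$.

Let $R=\alpha/\max(\sqrt Y,s/2)-1$. Both $s|R|/2$ and $\sqrt Y|R|$ are at most $|\sqrt Y-\alpha|$, and $|R|\le2/s$. Equations (C1) and (C2) therefore give
$$\mathbb ER^2\le C\varepsilon,\qquad\|G_1R\Psi_*\|^2=\mathbb E[YR^2]\le Cs^2\varepsilon,\qquad\|R\Psi_*\|^2\le C\varepsilon.\tag{C3}$$
For the last bound we used $\mathbb E[(n/N)\mathbf 1_{n>2N}]\le2/N$.

*The output.* The unnormalized successful output is the marginal on copy 1 of
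$$\alpha^{-1}G_1(1+R)|\Psi_*\rangle=|\phi\rangle|\Psi\rangle+|\xi\rangle .$$
Here $\alpha\xi=(G_1-g_1)\Psi_*+G_1R\Psi_*$, so $\|\xi\|^2\le C\varepsilon$.

Let $|\beta\rangle=(1\otimes\langle\Psi|)|\xi\rangle$. The partial expectation in $\Psi$ of a combination of row permutations is a function of $\rho$. Hence $|\beta\rangle=\alpha^{-1}\sum_i\sigma_i\beta_i|ii\rangle$, where
$$\beta_i=\langle\Psi_i|G_1-g(x_i)|\Psi_i\rangle+\langle\Psi_i|(G_1-g(x_i))R|\Psi_i\rangle+g(x_i)\langle\Psi_i|R|\Psi_i\rangle .$$
By Lemma 2 and Eq. (C3), the first two terms contribute vectors of norm $O(\varepsilon)$ to $\beta$. The third is nonzero only when $x_i>\tau^2$. In that case, Cauchy–Schwarz gives
$$\langle\Psi_i|R|\Psi_i\rangle=\mathbb E\Big[R\frac{n_i}{Nx_i}\Big]=\mathbb ER+O\Big(\sqrt{\frac{\varepsilon}{N\tau^2}}\Big)=\mathbb ER+O(\varepsilon).$$
Thus $\beta=(\mathbb ER)\phi+O(\varepsilon)$ in norm.

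The marginal equals $|\phi\rangle\langle\phi|+|\phi\rangle\langle\beta|+|\beta\rangle\langle\phi|$ plus a positive operator of trace $\|\xi\|^2$. It is therefore within trace norm $O(\varepsilon)$ of a multiple of $|\phi\rangle\langle\phi|$. Its trace is $1-O(\varepsilon)$, so that multiple is $1+O(\varepsilon)$. ∎

## APPENDIX D: LOWER BOUND IN THEOREM 1

Add to the reference block $r$ singular values equal to $\tau$, indexed by $I'$. Then $\phi=\phi_0$. For $i\in I$ and $j\in I'$, define
$$\Gamma_{ij}=a\,|i\rangle\langle j|\otimes1-\tau\,1\otimes|j\rangle\langle i| .$$
On several copies, $\Gamma_{ij}$ denotes the sum over the copies. Direct calculation gives
$$\Gamma_{ij}\psi=0,\qquad\Gamma_{ij}^\dagger\psi=(a^2-\tau^2)|ji\rangle,\qquad\Gamma_{ij}^\dagger|ij\rangle=a|jj\rangle-\tau|ii\rangle,$$
$$\Gamma_{ij}\phi=-\tau r^{-1/2}|ij\rangle,\qquad\Gamma_{ij}^\dagger\phi=ar^{-1/2}|ji\rangle .$$

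Put $\Phi=\phi^{\otimes m}$. Let $\Phi_{ij}$ be the symmetric unit vector with one copy in $|ij\rangle$ and the rest in $\phi$. These vectors are orthonormal and orthogonal to $\Phi$. The numbers $\delta_{ij}=\langle\Phi_{ij}|\omega|\Phi_{ij}\rangle$ therefore sum to at most $\delta$.

Differentiating covariance and extending complex linearly gives
$$[\Gamma_{ij},\omega]=-\Lambda\big(|\psi^{\otimes n}\rangle\langle\Gamma_{ij}^\dagger\psi^{\otimes n}|\big).$$
Cauchy–Schwarz over the Kraus operators of $\Lambda$ now yields
$$|\langle\Phi_{ij}|[\Gamma_{ij},\omega]|\Phi\rangle|\le\sqrt{n\delta_{ij}}\,(a^2-\tau^2).\tag{D1}$$
The matrix element on the left equals $\langle\Gamma_{ij}^\dagger\Phi_{ij}|\omega|\Phi\rangle+\tau\sqrt{m/r}\,\delta_{ij}$. Moreover,
$$\sum_{ij}\Gamma_{ij}^\dagger\Phi_{ij}=-\tau\sqrt m\,r^{3/2}\Phi+\zeta,$$
where $\zeta\perp\Phi$ and $\|\zeta\|^2=a^2[r^3+(m-1)r]\le16\tau^2mr^3$. In particular, $|\langle\zeta|\omega|\Phi\rangle|\le\|\zeta\|\sqrt\delta$.

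Sum Eq. (D1) over the $r^2$ pairs and use $a^2-\tau^2\le5\tau s/\sqrt r$. The result is
$$\tau\sqrt m\,r^{3/2}(1-2\delta-4\sqrt\delta)\le5\tau s\sqrt{rn\delta}.$$
For $\delta\le1/100$ this gives $n\ge mr^2/(100s^2\delta)$. Equation (6) completes the proof. ∎

## APPENDIX E: PROOF OF LEMMA 3

Take $\mathbf A=\mathrm{diag}(\sigma_i)$. For arbitrary matrices $B,M$ of the same size, define $\mathcal P(B,M)$ by
$$|\psi_{\mathcal P(B,M)}\rangle=\Lambda\big(|\psi_B\rangle\langle\psi_{M^\dagger}|^{\otimes n}\big)|\psi_B\rangle .$$
This is a polynomial in the entries of $B$ and $M$. Covariance gives
$$\mathcal P(UBV^{-1},VMU^{-1})=U\,\mathcal P(B,M)\,V^{-1}$$
for unitary $U,V$. Both sides are holomorphic in $U,V$, so the identity holds for all invertible $U,V$.

Write $\mathcal P(\mathbf A,\mathbf A)=H\mathbf A$ and choose $V=\mathbf A^{-1}U\mathbf A$. Then
$$\mathcal P(\mathbf A,\mathbf A^{-1}U\rho U^{-1})=UHU^{-1}\mathbf A .$$
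Every invertible $U$ that commutes with $\rho$ must therefore commute with $H$. Hence $H=h(\rho)$ for a polynomial $h$, which is the first claim. We also obtain
$$\mathcal P(\mathbf A,\mathbf A+Z)=h(\rho+\mathbf AZ)\mathbf A\tag{E1}$$
whenever $\rho+\mathbf AZ$ is similar to $\rho$.

Fix a tuple $\mathbf i$ occurring in Eq. (7), and take $Z=\sum_{b=1}^kz_b|i_{b-1}\rangle\langle i_b|$. The affected block of $\rho+\mathbf AZ$ is triangular with distinct diagonal entries, so Eq. (E1) applies. By Eq. (2), its $(i_0,i_k)$ entry is
$$z_1\cdots z_k\;\sigma_{i_0}\cdots\sigma_{i_k}\,h[x_{i_0},\dots,x_{i_k}].$$

If $k>n$, this entry vanishes because $\mathcal P$ has degree $n$ in $M$. Otherwise, the coefficient of $z_1\cdots z_k$ in $\langle\psi_{(\mathbf A+Z)^\dagger}|^{\otimes n}$ is $\sqrt{n!/(n-k)!}\,\langle\Xi_{\mathbf i}|$. Here $\Xi_{\mathbf i}$ is the symmetric unit vector with one copy in each $|i_bi_{b-1}\rangle$ and the rest in $\psi$. A simple directed path is determined by its edges, so the $\Xi_{\mathbf i}$ are orthonormal. The left side of Eq. (7) is thus at most
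$$n^k\sum_{\mathbf i}\big\|\Lambda(|\psi^{\otimes n}\rangle\langle\Xi_{\mathbf i}|)\psi\big\|^2 .$$

Let $W$ be a Stinespring isometry of $\Lambda$, and expand $W\psi^{\otimes n}=\sum_e|e\rangle\otimes F_e$ in an orthonormal output basis. The $e$th component of the vector above is $\langle\Xi_{\mathbf i}|W^\dagger(\psi\otimes F_e)\rangle$. By Bessel's inequality, the sum over $\mathbf i$ is at most $\sum_e\|F_e\|^2=1$. ∎

## APPENDIX F: LOWER BOUND IN THEOREM 2

*A functional that detects the kink.* Let $k=\lceil L\rceil\ge2$ and $D=2k+2$. Consider the $D+1$ nodes $\mathcal Y=\{-k,\dots,k\}\cup\{\pm\frac12\}$, and set
$$c_y=(-1)^kk!^2\prod_{y'\in\mathcal Y\setminus\{y\}}(y-y')^{-1}.$$
For any function $h$ and any step $b>0$,
$$\Big|\sum_yc_yh(z+by)\Big|=k!^2\,b^D\,\big|h[z+by:y\in\mathcal Y]\big|.\tag{F1}$$
Explicitly, for integer $j$,
$$c_j=\frac{(-1)^j}{j^2-1/4}\,\frac{k!^2}{(k+j)!\,(k-j)!},\qquad c_{\pm1/2}=2\prod_{l=1}^k\Big(1-\frac1{4l^2}\Big)^{-1}\in\Big[\frac{128}{45},\pi\Big].$$
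The sum $\sum_{j\ge1}jc_j$ alternates with terms of decreasing modulus, so it is at least $-4/3$. Therefore
$$|c_y|\le\frac4{1+y^2},\qquad\sum_yc_y\,y_+\ge\frac4{45}.\tag{F2}$$

In what follows, $w=C_1s\varepsilon$. We first choose $C_1$ large, and then $\varepsilon_0$ so small that $C_1\varepsilon k^2$ is below any required absolute constant.

*Case 1: $\tau^2k\le1/100$.* For each $y\in\mathcal Y$, add the squared singular value $x_y=\tau^2(1+wy)$ with multiplicity
$$d_y=\Big\lceil\frac1{100\tau^2}\Big(\frac1{1+y^2}+\frac1k\Big)\Big\rceil .$$
The weights $\mu_y=d_yx_y$ satisfy
$$\sum_y\mu_y\le\frac14,\qquad\mu_y\ge\frac1{200}\Big(\frac1{1+y^2}+\frac1k\Big).$$
Also $g(x_y)=wy_+/2+O(w^2y^2)$ and $s\le\alpha\le2s$. The reference block gives $\gamma:=\langle\phi|\psi\rangle/\alpha\ge as\sqrt r/\alpha^2\ge c/s$.

A traceless Hermitian operator has norm at most half its trace norm. The error guarantee therefore implies $\|\omega\psi-\gamma g(\rho)\psi\|\le\varepsilon$. With $h$ from Lemma 3, it follows that $\sum_y\mu_y|h(x_y)-\gamma g(x_y)|^2\le\varepsilon^2$. By Eq. (F2) and Cauchy–Schwarz,
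$$\Big|\sum_yc_yh(x_y)\Big|\ge\gamma w\Big(\frac2{45}-Cwk\Big)-C\varepsilon\ge\varepsilon\ge e^{-D}.$$

Now apply Eq. (7) at order $D$, keeping only tuples with one index from each of the $D+1$ groups. Their total weight is $(D+1)!\prod_y\mu_y\ge(100e)^{-(D+1)}$. Hence $|h[x_y:y\in\mathcal Y]|\le(C\sqrt n)^D$. Equation (F1) gives $e^{-D}\le(Ck\tau^2w\sqrt n)^D$, that is,
$$n\ge\frac c{s^2\varepsilon^2\tau^4L^2}.$$
This is the larger of the two terms in the present case.

*Case 2: $\tau^2k>1/100$.* For $j=1,\dots,r$, add the pair of singular values
$$\tau\cos t_j+\tfrac\tau2\sin t_j,\qquad\tfrac\tau2\cos t_j-\tau\sin t_j,$$
where $t_j=wy_j$ and $y_j\in\mathcal Y$. Each pair has weight $5\tau^2/4$, independent of $t_j$. Only its first member can exceed $\tau$. Let $|e_j\rangle$ be the diagonal basis vector of that member.

We have $\alpha^2=s^2+O(w^2k^2)$, so
$$h_j:=\langle e_j|\omega|\phi_0\rangle=\frac{\tau w}{2s}(y_j)_+\,[1+O(C_1\varepsilon k)]+\epsilon_j,\qquad\sum_j|\epsilon_j|^2\le\varepsilon^2 .$$
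Draw the $y_j$ independently with probabilities proportional to $1/(1+y^2)$. For some $j$ and some values of the other coordinates, the average of $|\epsilon_j|^2$ over $y_j$ is at most $\varepsilon^2/r$. Fix these choices and regard $h_j$ as a function $h(t)$ of $t_j$. Equation (F2) gives
$$\Big|\sum_yc_yh(wy)\Big|\ge\frac{\tau w}{2s}\Big(\frac4{45}-CC_1\varepsilon k^2\Big)-C\tau\varepsilon\ge\tau\varepsilon\ge e^{-D}.$$
The last step uses $\tau\ge\varepsilon$, which holds in this case.

Replacing $|\psi_t\rangle\langle\psi_t|$ by $\psi_t\psi_t^{T}$ extends $h$ to an entire function. For $|\mathrm{Im}\,t|\le1$,
$$|h(t)|\le\|\psi_t\|^{2n}=\big[1+\tfrac54\tau^2(\cosh(2\,\mathrm{Im}\,t)-1)\big]^n\le e^{4n\tau^2(\mathrm{Im}\,t)^2}.$$
Cauchy's estimate with radius $\varrho=\min\{1,\sqrt{k/(n\tau^2)}\}$ gives $|h^{(D)}|/D!\le e^{4k}\varrho^{-D}$ on the real line. By Eqs. (1) and (F1), $e^{-D}\le(e^2kw/\varrho)^D$. Thus $\varrho\le e^3kw<1$, which forces
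$$n\ge\frac c{s^2\varepsilon^2\tau^2L}.$$
In this case the other term of Theorem 2 is at most a constant multiple of this one. ∎

## APPENDIX G: REAL MATRICES

Suppose that for every $p$ a channel $\Lambda_p$ on $n$ copies works for all real admissible $p\times p$ matrices. Fix $d$. We construct a channel for complex $d\times d$ matrices with the same $n$ and with error $\delta$ or $2\varepsilon$, respectively.

Let $W_1:\mathbb C^d\to\mathbb C^p$ be a real or a complex Haar isometry. For fixed $t$, the two versions of the channel $Z\mapsto\mathbb E\,W_1^{\otimes t}ZW_1^{\dagger\otimes t}$ differ by $o(1)$ in diamond norm as $p\to\infty$.

To see this, note first that output strings with a repeated label have total weight $O(1/p)$. Between strings without repetitions, a matrix element vanishes unless one string rearranges the other, by invariance under row sign changes. At most $t!p^t$ elements remain. Their two values differ by $o(p^{-t})$, because $t$ rows of $\sqrt p\,W_1$ converge, with all moments, to independent standard Gaussian vectors. This proves convergence in trace norm, which suffices since the input dimension is fixed.

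Now take $W=W_1\otimes W_2$ with independent factors, and define
$$\Lambda'_p(Z)=\mathbb E\,W^{\dagger\otimes m}\Lambda_p\big(W^{\otimes n}ZW^{\dagger\otimes n}\big)W^{\otimes m}.$$
For any $Z'$,
$$\mathrm{tr}[Z'\Lambda_p'(Z)]=\mathrm{tr}\Big[\mathrm{SWAP}\cdot(\Lambda_p\otimes\mathrm{id})\big(\mathbb E\,W^{\otimes(n+m)}(Z\otimes Z')W^{\dagger\otimes(n+m)}\big)\Big].$$
The real and complex versions of $\Lambda'_p$ therefore have a common limit along a subsequence. The real version meets the error guarantee on real inputs, and the complex version is unitarily covariant. The limit has both properties.

Complete the limit to a channel by returning the maximally mixed state with the missing probability. This preserves covariance, does not lower the fidelity, and at most doubles the bound on the trace distance. Every complex matrix is unitarily equivalent to a real diagonal one, so the resulting channel works on all admissible complex inputs. ∎

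---

[1] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

[2] S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. J. Yoder, npj Quantum Inf. **3**, 13 (2017).

[3] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, in *Proceedings of the 51st ACM Symposium on Theory of Computing* (2019), p. 193.

[4] Q. Wang and Z. Zhang, arXiv:2308.01794.

[5] E. Tang, J. Wright, and M. Zhandry, arXiv:2510.07622.

[6] B. Duan, J. Yuan, Y. Liu, and D. Li, Phys. Rev. A **96**, 032301 (2017).

[7] B. Duan, J. Yuan, Y. Liu, and D. Li, arXiv:1711.08896.

[8] L. Luo, Y. Xie, Z. Zhang, and W.-J. Li, in *Proceedings of the 32nd International Conference on Machine Learning* (2015), p. 938.

[9] J.-F. Cai, E. J. Candès, and Z. Shen, SIAM J. Optim. **20**, 1956 (2010).

[10] Z. Li, H. Fu, T. Isogawa, C. Silva, and I. Chuang, arXiv:2409.18167.

[11] Z. Li, E. Theil, A. W. Harrow, and I. Chuang, *Quantum purity amplification for arbitrary eigenstates and multiple outputs*, preprint (2026).

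[12] K. Yamaguchi, Y. Mitsuhashi, T. Shitara, and H. Tajima, arXiv:2411.04766.

[13] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, *The Keyl–Werner algorithm is not optimal for spectrum estimation*, preprint (2026).

[14] M. Fanizza, R. O'Donnell, and C. Wadhwa, arXiv:2607.29680.

[15] A. Bakshi, A. V. Singh, and X. Tan, arXiv:2609.30171.

[16] A. Lowe and X. Tan, arXiv:2606.23592.

[17] A. Okounkov and A. Vershik, Selecta Math. **2**, 581 (1996).

[18] P. Pickl, Lett. Math. Phys. **97**, 151 (2011).

[19] O. Lepski, A. Nemirovski, and V. Spokoiny, Probab. Theory Relat. Fields **113**, 221 (1999).

[20] T. T. Cai and M. G. Low, Ann. Statist. **39**, 1012 (2011).

[21] I. Marvian, Nat. Commun. **11**, 25 (2020).

[22] A. Bhattacharyya, Sankhyā **8**, 1 (1946).

[23] C. de Boor, Surv. Approx. Theory **1**, 46 (2005).
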